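\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bP}{\bar\Phi}

\title{The exact sparsity threshold for Gaussian approximation of sliced inverse regression, with an application to multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the coefficient matrix of sliced inverse regression has an estimator that is approximately Gaussian over all hyperrectangles. The predictors are sub-Gaussian and the response follows no specified model. Let $s$ be the row sparsity of the precision matrix and $k$ the number of nonzero rows of the coefficient matrix. For $n^{1+\epsilon}\le p\le \exp\{o(n^{1/5})\}$, such an estimator exists if and only if
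\[
\min(s,k)\,\log p\,\sqrt{\log\{e+\min(k,n)/s\}}=o(\sqrt n).
\]
One estimator attains this threshold without knowing $s$ or $k$. A polynomial-time version attains it when $k$ is unrestricted, the setting in which Zhao and Xing required $s^3p^3\ll n$. Under the displayed condition we also obtain false discovery rate control for their angular balanced statistics, with no separate dependence assumption. If the threshold rule has a slowly growing offset, no condition on the signals is needed.
\end{abstract}

\section{Introduction}

Let $y$ be a response and $x\in\R^p$ a vector of predictors. Sufficient dimension reduction describes the law of $y$ given $x$ through the central subspace, the smallest subspace onto which $x$ can be projected without losing information about $y$. A predictor lies outside the Markov blanket of $y$ when its coordinate vanishes on this subspace. Sliced inverse regression (SIR) \cite{li} regresses indicators of $H$ slices of $y$ on $x$. Under the linearity condition, the columns of the resulting $p\times H$ coefficient matrix $B$ belong to the central subspace. Variable selection then leads to the hypotheses
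\begin{equation}\label{hyp}
\mathcal H_j:\ B_{j\cdot}=0,\qquad j=1,\dots,p.
\end{equation}

Zhao and Xing \cite{zx} studied these hypotheses with $p$ diverging. Write $s$ for the row sparsity of the precision matrix $\Omega$ of $x$. Their Theorem 1 gives a Gaussian approximation over hyperrectangles, with error $\{\log^7(pHn)/n\}^{1/6}$, under the condition
\begin{equation}\label{old}
s^3p^3\log^7(pHn)\le C_1n^{1-c_1}.
\end{equation}
From it they derive asymptotic false discovery rate (FDR) control for a data-splitting procedure, MTA. That step assumes weak dependence and the existence of a limiting false discovery proportion. Condition \eqref{old} forces $p=o(n^{1/3})$, even for independent predictors.

Other work reaches larger $p$ by adding structure. Han, Guo and Zou \cite{hgz} combine a similar statistic with screening. Guo, Li, Zhang and Zou \cite{glzz} use sparse regressions for both the slices and the predictors. Ye, Rakshe and Liang \cite{yrl} take the predictors to be Gaussian with sparse $\Omega$.

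More is known for linear models with $k$ nonzero coefficients. For a single coefficient, the critical sparsity is $\sqrt n/\log p$ \cite{cg,rszz}, and under suitable model assumptions only one of $s$ and $k$ has to be this small \cite{jm,bfz,sb}. Misspecified linear models are treated in \cite{bvdg,lt}. Simultaneous inference is usually justified by bounding the largest bias and paying a further factor $\sqrt{\log p}$ \cite{zc}. This gives conditions of the form $k\log^{3/2}p=o(\sqrt n)$, which also appear in recent FDR theory for linear models \cite{sx}.

Two obstacles stand in the way of a sharp result for SIR. First, slice indicators do not follow a linear model, and a dense $B$ or $\Omega$ cannot be estimated consistently when $p\gg n$. Second, the largest bias does not determine the error over hyperrectangles. One must also know how many coordinates can be biased at the same time.

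Let $k$ now denote the number of nonzero rows of $B$, and put $L=\log(pn)$. We show that the problem is governed by
\begin{equation}\label{Delta}
\Delta_n=\frac{(s\wedge k)L}{\sqrt n}\sqrt{\log\Big(e+\frac{k\wedge n}{s}\Big)}.
\end{equation}
When $p\ge n^{1+\epsilon}$ and $L^5=o(n)$, a Gaussian approximation is possible exactly when $\Delta_n\to0$. If $B$ is unrestricted, as in \cite{zx}, the condition is $s\log p\sqrt{\log n}=o(\sqrt n)$. If $\Omega$ is unrestricted, it is $k\log p=o(\sqrt n)$, so all coordinates can be handled at the sparsity already needed for one. The last factor in \eqref{Delta} is thus the exact price of simultaneity. To our knowledge it has not been identified before, even for Gaussian linear models.

We then apply the estimator to the angular balanced statistics of \cite{zx}. We prove that their null tails are symmetric up to a small relative error, and we give a finite-sample bound for the false discovery proportion. This bound covers sparse signals and requires no limiting distributions.

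Section \ref{s2} contains the estimator, the approximation and the matching impossibility result. Section \ref{s3} treats multiple testing, and Section \ref{s4} concludes. All proofs are in the appendix.

\subsection*{Notation}
We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Matrices are read as vectors when their distribution is discussed. For an integer $r\ge1$, let
\[
\|A\|_{(r)}=\sup\{u^TAa:\ u,a\text{ unit vectors with at most }r\text{ nonzero entries}\},
\]
and $[u]=\|u\|_2+\|u\|_1/\sqrt r$. If $v_{(1)}\ge v_{(2)}\ge\cdots$ are the absolute entries of $v$, let
\[
\|v\|_w=\max_j v_{(j)}\sqrt{\log(ej)}.
\]
The class $\G(K_1)$ consists of the covariance matrices of norm at most $K_1$ whose principal submatrices of order at most three have all eigenvalues at least $1/K_1$. The class of hyperrectangles is $\mathcal A^{re}$, and $\gamma_\Gamma$ is the law $N(0,\Gamma)$. The standard normal density and upper tail are $\phi$ and $\bP$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the constant $K$ below.

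\section{Gaussian Approximation of SIR}\label{s2}

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, where $\E x=0$ and $\Cov(x)=\Sigma=\Omega^{-1}$. Fix slices $\mathcal P_1,\dots,\mathcal P_H$ and define $f\in\R^H$ and $B$ by
\[
f_h=1(y\in\mathcal P_h)+\varsigma\zeta_h,\qquad B=\Omega\,\E(xf^T).
\]
Here $\varsigma\in[0,1]$, and the statistician draws $\zeta\sim N(0,I_H)$ independently for each observation. This noise leaves $B$ unchanged and serves only to rule out degenerate limits. Suppose that each row of $\Omega$ has at most $s\ge1$ nonzero entries and that $B$ has at most $k\ge1$ nonzero rows. Either number may equal $p$. Put $s_*=s\wedge k$ and fix $K\ge1$.

\begin{assumption}\label{a1}
$\E\exp\{(a^Tx)^2/K\}\le2$ for every unit vector $a$.
\end{assumption}
\begin{assumption}\label{a2}
The eigenvalues of $\Sigma$ lie in $[1/K,K]$.
\end{assumption}
\begin{assumption}\label{a3}
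$H\le K$, and $\E\Var(x^TAf\mid x)\ge\|A\|_F^2/K$ for all $A\in\R^{p\times H}$.
\end{assumption}

The first two assumptions are those of \cite{zx}. The third places no new restriction on the data. Its variance bound follows from Assumption \ref{a2} when $\varsigma=1$, and for any fixed $\varsigma>0$ after enlarging $K$. A bound on $H$ is implicit in the distinguishable partition condition of \cite{zx}: that condition gives $b<\E\{x_1^21(y\in\mathcal P_h)\}$ for a constant $b>0$ and every $h$, whence $Hb<K$. Throughout, $p\ge3$, $L^5\le n$, and $n$ exceeds a constant depending on $K$.

Take disjoint subsamples $\D_0$ and $\D_1$, each of size at least $n/4$, and let $N=|\D_1|$. From pilot estimates $\check B$ and $\hat\Omega$ computed on $\D_0$, form the usual one-step correction \cite{zz,dml}
\begin{equation}\label{est}
\hat B=\check B+\frac1N\sum_{i\in\D_1}\xi_i,\qquad \xi_i=\hat\Omega^Tx_i(f_i-\check B^Tx_i)^T .
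\end{equation}
The estimator of \cite{zx} has this form with $\check B=0$ and no splitting. Given $\D_0$, the mean of $\sqrt N(\hat B-B)$ is
\begin{equation}\label{bias}
\delta=\sqrt N\,(\hat\Omega-\Omega)^T\Sigma(B-\check B).
\end{equation}
So a pilot need not be consistent. It is enough that its error, multiplied by $\Sigma$, be small in sparse directions, provided the other pilot has a small and nearly sparse error.

Both pilots come from Algorithm \ref{alg1}. Its target is a $p\times d$ matrix $\Theta$, and we run it with $(\Theta,G_i)=(B,x_if_i^T)$ and with $(\Theta,G_i)=(\Omega,I_p)$. Put
\[
g_i(W)=G_i-x_ix_i^TW,\qquad\text{so that}\qquad \E g_i(W)=\Sigma(\Theta-W).
\]
Halve $\D_0$ into $\D'$ and $\D''$, and let $\bar g'$ and $\bar g''$ be the averages of $g_i$ over these halves. Choose $r\in\{1,\lceil n^{1/5}\rceil\}$. Set $\eta=\sqrt{rL/n}$ and $\lambda=C_0\sqrt{L/n}$, where $C_0=C_0(K)$ is sufficiently large. Taking $1/4$-nets of the unit spheres on all supports of size at most $r$ gives a set $\mathcal T$ of matrices $ua^T$, with $u,a$ unit vectors, such that
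\begin{equation}\label{net}
\log|\mathcal T|\le CrL,\qquad \|A\|_{(r)}\le2\max_{T\in\mathcal T}|\langle T,A\rangle|\quad\text{for all }A.
\end{equation}
For $r=1$, take $u$ and $a$ to be coordinate vectors.

\begin{algorithm}[ht]
\caption{Pilot estimate $\hat\Theta$}\label{alg1}
\begin{enumerate}
\item Let $\Theta^D$ minimize the $\ell_1$ norm of each column subject to $\|\bar g'(W)\|_{(1)}\le\lambda$.
\item Let $\tilde\Theta$ minimize $\max_l[W_{\cdot l}-\Theta^D_{\cdot l}]$ subject to $\|W\|\le K^2$ and $\|\bar g'(W)\|_{(r)}\le\sqrt r\lambda$. If either program is infeasible, put $\tilde\Theta=0$.
\item If $\|\bar g''(\tilde\Theta)\|_{(r)}\le6K^2\sqrt r\lambda$, return $\tilde\Theta$.
\item Otherwise index $\D''$ by $i=1,\dots,n''$ and put $S_0=0$. At step $i$, compute the singular value decomposition
\[
A_i=\sum_{T\in\mathcal T}\sinh(\eta\langle T,S_{i-1}\rangle)\,T=\sum_l\alpha_lu_lv_l^T,\qquad\alpha_l>0.
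\]
Set $W_i=K^2\sum_lu_lv_l^T$ and $S_i=S_{i-1}+g_i(W_i)$. Return $\bar W=\sum_iW_i/n''$.
\end{enumerate}
\end{algorithm}

Step 1 is the Dantzig selector \cite{ct}, or its precision matrix version \cite{cll}. Step 4 is Blackwell's approachability strategy with an exponential potential \cite{bl,cbl}. Its aim resembles multiaccuracy \cite{hkrr} and residual balancing \cite{aiw}. The features needed for simultaneous inference are the operator norm bound and the balancing of whole $r\times r$ submatrices. Together they limit the number of large entries of $\delta$.

Let $\Gamma=\Cov(\xi_i\mid\D_0)$ and
\[
\rho_n=\sup_{A\in\mathcal A^{re}}\big|\PP\{\sqrt N(\hat B-B)\in A\mid\D_0\}-\gamma_\Gamma(A)\big|.
\]
Define
\[
D_n=\Big(\frac{L^5}n\Big)^{1/4}\wedge\frac{L^{5/2}\log^4n}{\sqrt n},\qquad
b_n=\begin{cases}s_*L\sqrt{(\log n)/n},&r=1,\\[2pt]\Delta_n+Ln^{-1/4},&r=\lceil n^{1/5}\rceil.\end{cases}
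\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, with probability at least $1-C(pn)^{-3}$,
\[
\Gamma\in\G(C)\qquad\text{and}\qquad\rho_n\le C(D_n+b_n).
\]
\end{theorem}

In the range covered by \cite{zx}, one can use the full sample and a deterministic covariance, and the error exponent doubles.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{old} hold. Take $r=1$ and two halves of equal size. Let $\hat B^{\rm cf}$ be the average of \eqref{est} and its version with the halves exchanged, and let $\Gamma_*=\Cov\{\Omega x(f-B^Tx)^T\}$. Then, with $C$ depending on $K,c_1,C_1$,
\[
\sup_{A\in\mathcal A^{re}}\big|\PP\{\sqrt n(\hat B^{\rm cf}-B)\in A\}-\gamma_{\Gamma_*}(A)\big|\le Cn^{-1/3}.
\]
\end{corollary}

For the converse we allow any estimator, and any covariance in $\G(K_1)$, random or not.

\begin{definition}[Gaussian approximability]
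A sequence of classes $\mathfrak P_n$ of laws of $(x,y)$ is \emph{Gaussian approximable} if there are a constant $K_1$ and possibly randomized estimators $\tilde B$ with the following property. For each $P\in\mathfrak P_n$ there are a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable $\tilde\Gamma\in\G(K_1)$, both allowed to depend on $P$, such that
\[
\sup_{P\in\mathfrak P_n}\E_P\sup_{A\in\mathcal A^{re}}\big|P\{\sqrt n(\tilde B-B)\in A\mid\mathcal F\}-\gamma_{\tilde\Gamma}(A)\big|\longrightarrow0 .
\]
\end{definition}

\begin{theorem}\label{t2}
Fix $\epsilon>0$, $K\ge6$, and $2\le H\le K$ slices with $\mathcal P_1=(-\infty,a_1]$, $a_1\in\R$. Suppose that $p\ge n^{1+\epsilon}$ and $L^5=o(n)$. Let $\mathfrak P_n$ contain all laws that satisfy Assumptions \ref{a1}--\ref{a2} and the sparsity bounds $s=s_n$, $k=k_n$. Then $\mathfrak P_n$ is Gaussian approximable if and only if $\Delta_n\to0$. The same holds for the subclass in which $(x,y)$ is jointly Gaussian.
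\end{theorem}

\begin{remark}
With $r=1$, the algorithm uses convex programs and singular value decompositions of polynomial size. It attains the threshold whenever $k\wedge n\ge sn^c$ for a fixed $c>0$, and it attains it over the class with $B$ unrestricted. In general it loses at most a factor $\sqrt{\log n}$. The choice $r=\lceil n^{1/5}\rceil$ removes this factor but requires a search over supports.
\end{remark}

\begin{remark}
The covariance displayed in \cite{zx} is that of $\Omega xf^T$, which is appropriate when $\Omega$ is known. Estimating $\Omega$ changes it. For example, let $p$ be fixed, $x\sim N(0,I_p)$, $y=x_1$ and $f_1=1(y\le0)$. The least squares coefficient of $x_2$ has asymptotic variance $1/2-1/(2\pi)$, whereas $\Var(x_2f_1)=1/2$. This is why residuals appear in $\Gamma$ and $\Gamma_*$.
\end{remark}

\section{Model Free Multiple Testing using Angular Balanced Statistics}\label{s3}

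Let $\mathcal S_0$ index the true hypotheses in \eqref{hyp}. Under the linearity condition it contains every predictor outside the Markov blanket. Error bounds for $\mathcal S_0$ therefore apply to Markov blanket selection, whether or not the columns of $B$ span the central subspace.

Use disjoint subsamples $\D_0,\D_1,\D_2$ of size at least $n/4$, with $|\D_1|=|\D_2|=N$. Compute \eqref{est} on $\D_1$ and on $\D_2$ with the same pilots, and call the results $\hat B^1$ and $\hat B^2$. The angular balanced statistic of \cite{zx}, a form of mirror statistic \cite{dlxl}, is
\[
M_j=\sum_{h=1}^H\hat B^1_{jh}\hat B^2_{jh}.
\]

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a3}, for every $\mathcal J\subseteq\mathcal S_0$ and $t>0$,
\[
\sum_{j\in\mathcal J}\big|\PP(M_j\ge t)-\PP(M_j\le-t)\big|\le C\Big(b_n+\frac{L^{3/2}}{\sqrt n}\Big)\Big\{1+\sum_{j\in\mathcal J}\PP(|M_j|\ge t)\Big\}.
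\]
\end{theorem}

A singleton $\mathcal J$ gives an absolute bound of the kind in Theorem 2 of \cite{zx}. With $\mathcal J=\mathcal S_0$, the bound remains informative at thresholds that only a few null statistics exceed. These are the relevant thresholds when signals are sparse.

Algorithm \ref{alg2} states the testing rule with an offset $\kappa\ge0$. The rule of \cite{zx} has $\kappa=0$, and the offset $\kappa=1$ is due to \cite{bc}.

\begin{algorithm}[ht]
\caption{MTA at level $q\in(0,1)$ with offset $\kappa$}\label{alg2}
\begin{enumerate}
\item Compute the pilots on $\D_0$, and then $M_1,\dots,M_p$.
\item Let $\tau$ be the smallest positive $t\in\{|M_1|,\dots,|M_p|\}$ such that
\[
\frac{\kappa+\#\{j:M_j\le-t\}}{\#\{j:M_j\ge t\}\vee1}\le q,
\]
with $\tau=\infty$ if there is none.
\item Reject $\mathcal H_j$ when $M_j\ge\tau$.
\end{enumerate}
\end{algorithm}

Let $R$ be the number of rejections and $V^\pm(t)=\#\{j\in\mathcal S_0:\pm M_j\ge t\}$. Then $\FDP=V^+(\tau)/(R\vee1)$ and $\mathrm{FDR}=\E(\FDP)$. Put $e_n=b_n+\sqrt{L^5/n}$. The next lemma needs no dependence assumption, because the bound on $\|\Gamma\|$ in Theorem \ref{t1} already controls the fluctuations of the counts.

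\begin{lemma}\label{lcount}
Under Assumptions \ref{a1}--\ref{a3}, let $0<\varepsilon\le1$ and $J\ge1$. With probability at least $1-C\varepsilon^{-3}(J^{-1}+e_n)$,
\[
V^+(t)\le\max\{(1+\varepsilon)V^-(t),\,2J\}\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{theorem}\label{t4}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] For all $\kappa\ge0$, $R_0>0$ and $0<\varepsilon\le1$,
\[
\PP\{\FDP>(1+\varepsilon)q,\ R\ge R_0\}\le C\varepsilon^{-3}\{(qR_0)^{-1}+e_n\}.
\]
\item[(b)] Fix $q$ and let $e_n\to0$. If $\kappa\to\infty$, however slowly, or if $R\to\infty$ in probability, then
\[
\FDP\le q+o_P(1)\qquad\text{and}\qquad\limsup\mathrm{FDR}\le q.
\]
\item[(c)] Let $\mathcal S_*=\{j:\|B_{j\cdot}\|_2\ge C_2\sqrt{L/n}\}$, with $C_2=C_2(K)$ sufficiently large. If $b_n\le1$ and $|\mathcal S_*|\ge\kappa/q$, then all of $\mathcal S_*$ is rejected with probability at least $1-C(pn)^{-3}$.
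\end{enumerate}
\end{theorem}

Thus the original rule $\kappa=0$ controls the FDR as soon as $|\mathcal S_*|\to\infty$, at any rate. A growing offset gives control for every configuration of signal strengths, including the global null.

\section{Conclusion}\label{s4}

Gaussian approximation of SIR over hyperrectangles extends from $p=o(n^{1/3})$ to $\log p=o(n^{1/5})$. For $p\ge n^{1+\epsilon}$, its exact sparsity requirement is $\Delta_n\to0$. The same requirement suffices for FDR control by angular balanced statistics, though we do not claim that it is necessary for FDR control.

The restriction $L^5=o(n)$ comes from the approximations used for independent sums, and we have not optimized it; see \cite{cckk26} for recent progress on such approximations. The tuning constants depend on $K$, and we have not studied their choice in finite samples. It remains open whether the threshold can be attained in polynomial time when $k\le s$.

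\appendix
\section{Proofs}

We use two known results. Let $U$ be $N^{-1/2}$ times a sum of $N$ independent, identically distributed, centered vectors in $\R^m$. Suppose that their coordinates have sub-exponential norm at most $K_1$ and that their covariance $\Gamma$ lies in $\G(K_1)$. Let $Z\sim\gamma_\Gamma$. The constants in (F1) and (F2) depend only on $K_1$.

\begin{itemize}
\item[(F1)] If $m\ge3$, then by \cite[Theorem 2.1]{cckk} and \cite[Theorem 1.1]{fklz},
\[
\sup_{A\in\mathcal A^{re}}|\PP(U\in A)-\PP(Z\in A)|\le C\min\Big\{\frac{\log^{5/4}(mN)}{N^{1/4}},\frac{\log^{5/2}(mN)\log^4N}{\sqrt N}\Big\}.
\]
\item[(F2)] If $m\le2$, then for every Borel set $A$ and its $h$-neighborhood $A^h$,
\[
\PP(U\in A)\le\PP(Z\in A^h)+Ce^{-ch\sqrt N},
\]
and likewise with $U$ and $Z$ exchanged. This is \cite[Theorem 1.1]{za}. Its Bernstein condition holds with parameter $C/\sqrt N$, by the moment bounds and the lower bound on $\Gamma$.
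\end{itemize}

\subsection{The pilot estimates}

Sort the entries of a vector $u$ by absolute value and cut them into blocks of size $r$. The $\ell_2$ norm of each block after the first is at most $r^{-1/2}$ times the $\ell_1$ norm of the preceding block. So the $\ell_2$ norms of the blocks sum to at most $[u]$, and
\begin{equation}\label{shell}
|u^TAa|\le\|A\|_{(r)}[u][a].
\end{equation}
The factor belonging to an $r$-sparse unit vector can be replaced by one.

\begin{lemma}\label{lpilot}
With probability at least $1-Ce^{-3L}$,
\begin{equation}\label{bal}
\|\hat\Theta\|\le K^2,\qquad\|\Sigma(\hat\Theta-\Theta)\|_{(r)}\le C\sqrt r\lambda .
\end{equation}
If each column of $\Theta$ has at most $\nu$ nonzero entries and $(\nu+r)\lambda\sqrt{r\wedge d}\le c\sqrt r$, then on the same event
\begin{equation}\label{acc}
\max_l[\hat\Theta_{\cdot l}-\Theta_{\cdot l}]\le C(\nu+r)\lambda/\sqrt r .
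\end{equation}
\end{lemma}

\begin{proof}
For both targets, $\|\E G_i\|\le K$ and hence $\|\Theta\|\le K^2$. If $\|W\|\le K^2$ and $u,a$ are unit vectors, then $u^Tg_i(W)a$ has sub-exponential norm at most $C$. Let $\hat\Sigma$ be the average of $x_ix_i^T$ over $\D'$. Since $rL\le2n^{2/5}$, Bernstein's inequality and \eqref{net} show that, with the stated probability, $\|\bar g'(\Theta)\|_{(1)}\le\lambda$ and
\begin{equation}\label{conc}
\|\bar g'(\Theta)\|_{(r)}\vee\|\hat\Sigma-\Sigma\|_{(r)}\vee\|\bar g''(\tilde\Theta)-\Sigma(\Theta-\tilde\Theta)\|_{(r)}\le\sqrt r\lambda .
\end{equation}
For the last term we condition on $\D'$. Therefore \eqref{bal} holds if the algorithm stops at Step 3.

We analyze Step 4 as though it were always run. By construction,
\[
\langle A_i,\Sigma(\Theta-W_i)\rangle\le K\sum_l\alpha_l-K^2\sum_l\alpha_l\,u_l^T\Sigma u_l\le0 .
\]
Let $\Psi_i=\sum_{T\in\mathcal T}\cosh(\eta\langle T,S_i\rangle)$, and let $\E_{i-1}$ denote expectation given the earlier observations. Taylor's theorem gives
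\[
\cosh(a+b)\le\cosh a+b\sinh a+\tfrac12b^2e^{|b|}\cosh a .
\]
As $W_i$ is determined by the earlier observations and $\eta\le c$,
\[
\E_{i-1}\Psi_i\le(1+C\eta^2)\Psi_{i-1}+\eta\langle A_i,\Sigma(\Theta-W_i)\rangle\le(1+C\eta^2)\Psi_{i-1}.
\]
Thus $\E\Psi_{n''}\le e^{CrL}$. By Markov's inequality, $\|S_{n''}\|_{(r)}\le CrL/\eta=Cn\eta$ with probability at least $1-e^{-3L}$.

Next, $S_{n''}-n''\Sigma(\Theta-\bar W)$ is a sum of martingale differences. The inner product $X_i$ of the $i$th difference with any $T\in\mathcal T$ satisfies $\E_{i-1}e^{\pm\eta X_i}\le e^{C\eta^2}$. Chernoff's bound and \eqref{net} bound the $\|\cdot\|_{(r)}$ norm of this sum by $Cn\eta$, with the same probability. Since $\|\bar W\|\le K^2$, this proves \eqref{bal}.

Now assume the sparsity condition. The matrix $\Theta$ is feasible in Steps 1 and 2. A column $v$ of $\Theta^D-\Theta$ therefore satisfies $\|v\|_1\le2\sqrt\nu\|v\|_2$ and $\|\hat\Sigma v\|_\infty\le2\lambda$. By \eqref{shell} and \eqref{conc},
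\[
\frac{\|v\|_2^2}K\le2\lambda\|v\|_1+\sqrt r\lambda[v]^2\le4\sqrt\nu\lambda\|v\|_2+\frac{8(\nu+r)\lambda}{\sqrt r}\|v\|_2^2 .
\]
For small $c$ we get $\|v\|_2\le8K\sqrt\nu\lambda$, and so $[v]\le C(\nu+r)\lambda/\sqrt r$. Step 2 at most doubles the largest column error. Hence $\tilde\Theta$ satisfies \eqref{acc}.

It remains to show that Step 3 accepts $\tilde\Theta$. Put $E=\tilde\Theta-\Theta$. For an $r$-sparse unit vector $a\in\R^d$ and small $c$,
\[
[Ea]\le2K^2+\sqrt{(r\wedge d)/r}\,\max_l\|E_{\cdot l}\|_1\le2K^2+1 .
\]
Also $\|\hat\Sigma E\|_{(r)}\le2\sqrt r\lambda$, by feasibility. Then \eqref{shell} and \eqref{conc} give $\|\Sigma E\|_{(r)}\le(2K^2+3)\sqrt r\lambda$, and so $\|\bar g''(\tilde\Theta)\|_{(r)}\le6K^2\sqrt r\lambda$.
\end{proof}

Let $\mathcal E$ be the event that the conclusions of Lemma \ref{lpilot} hold for both pilots.

\begin{lemma}\label{lbias}
On $\mathcal E$, the following hold conditionally on $\D_0$.
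\begin{enumerate}
\item[(a)] For $A\in\R^{p\times H}$, the variable $\langle A,\xi_i\rangle$ has sub-exponential norm at most $C\|A\|_F$. Its variance is at least $c\|A\|_F^2$ if $A$ has at most three nonzero rows. In particular, $\Gamma\in\G(C)$.
\item[(b)] If $b_n\le1$, then $\|\delta\|_w\le Cb_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\langle A,\xi_i\rangle=x_i^T\hat\Omega A(f_i-\check B^Tx_i)$. This is a sum of $H\le K$ products of sub-Gaussian variables, so \eqref{bal} gives the upper bound. Conditioning on $x_i$ and using Assumption \ref{a3} bounds the variance below by $\|\hat\Omega A\|_F^2/K$. Every entry of $\Sigma\hat\Omega-I$ is at most $C\sqrt r\lambda\le1/6$ in absolute value. Restricting $\Sigma\hat\Omega A$ to the nonzero rows of $A$ gives $K\|\hat\Omega A\|_F\ge\|\Sigma\hat\Omega A\|_F\ge\|A\|_F/2$.

(b) Since $s_*\le\sqrt n/L$, we have $(s_*+r)\lambda\le C_0(L^{-1/2}+2n^{-1/5})\le c$. So \eqref{acc} holds with $\nu=s_*$ for one of the two pilots. Apply \eqref{shell} to \eqref{bias}, using \eqref{acc} for that pilot and \eqref{bal} for the other. This gives
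\begin{equation}\label{max}
\delta_{(1)}\le C(s_*+r)L/\sqrt n .
\end{equation}
The operator norm bounds give $\|\delta\|_F\le C\sqrt n$, and hence $\delta_{(j)}\le C\sqrt{n/j}$. Ranks $j>n^3$ therefore contribute at most $C\sqrt{\log n}/n$ to $\|\delta\|_w$. It follows that
\[
\|\delta\|_w\le C(s_*+r)L\sqrt{(\log n)/n}.
\]
This proves (b) for $r=1$. For $r=\lceil n^{1/5}\rceil$ we have $rL\sqrt{(\log n)/n}\le CLn^{-1/4}$, so it also proves (b) when $k\wedge n\ge sn^{1/20}$.

In the remaining case $k\le s_*n^{1/20}<n$, because $s_*\le\sqrt n$. As $\sqrt r\ge n^{1/10}$ and $H\le K$, the bound \eqref{acc} applies to $\check B$ with $\nu=k$. For every $r$-sparse unit vector $a$,
\[
|a^T\delta_{\cdot h}|\le\sqrt N\,[\check B_{\cdot h}-B_{\cdot h}]\,\|\Sigma(\hat\Omega-\Omega)\|_{(r)}\le C(k+r)L/\sqrt n .
\]
The $r$ largest entries of $\delta$ lie in at most $r$ rows. Consequently
\begin{equation}\label{rank}
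\delta_{(j)}\le\frac{C(k+r)L}{\sqrt{n(j\wedge r)}} .
\end{equation}
Put $m=(k/s_*)^2\ge1$, so that $k+r\le\sqrt m(s_*+r)$. For $j\le m$ use \eqref{max}. For $m<j\le r$ use \eqref{rank} and the fact that $\log(ej)/j$ decreases. For $r<j\le n^3$ use \eqref{rank} and $m\log n\le Cr$. In all three ranges,
\[
\delta_{(j)}\sqrt{\log(ej)}\le C(s_*+r)L\sqrt{\log(em)/n}.
\]
Finally, $\log(em)\le C\log\{e+(k\wedge n)/s\}\le C\log n$, so the right side is at most $Cb_n$.
\end{proof}

\subsection{Proofs of Theorem \ref{t1} and Corollary \ref{cor}}

The bound $\phi(z)\le(1+z_+)\bP(z)$, applied for $z\le\sqrt{2\ell}$, shows that
\begin{equation}\label{haz}
\phi(z)\le3\sqrt\ell\,\bP(z)+e^{-\ell}\qquad(z\in\R,\ \ell\ge1).
\end{equation}
The logarithmic derivative of the right side is thus at most $3\sqrt\ell$ in absolute value. Integration gives
\begin{equation}\label{tail}
|\bP(z+h)-\bP(z)|\le C|h|\{\sqrt\ell\,\bP(z)+e^{-\ell}\}\qquad\text{if }|h|\sqrt\ell\le1.
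\end{equation}
The next lemma is a weighted form of Nazarov's argument \cite{na}. A related bound appears in \cite{dz}.

\begin{lemma}\label{lshift}
Let $\Gamma\in\G(K_1)$. Suppose that corresponding endpoints of the $j$th sides of two hyperrectangles differ by at most $|v_j|$, for every $j$. Then their $\gamma_\Gamma$-measures differ by at most $C(K_1)\|v\|_w$.
\end{lemma}

\begin{proof}
By continuity, assume that all sides have positive finite length. Order the coordinates by decreasing $|v_j|$. Write $Z_j=\sigma_j\langle\theta_j,X\rangle$, where $X$ is standard Gaussian and the $\theta_j$ are unit vectors. No two of these vectors are parallel, because $\Gamma\in\G(K_1)$.

A hyperrectangle for $Z$ is a polyhedron for $X$. A facet $F$ has an outer normal $\theta_F=\pm\theta_{j(F)}$ and lies in a hyperplane $\langle\theta_F,\cdot\rangle=z_F$. Let $\pi_F$ be the conditional probability of $F$ given that hyperplane. The set $\{z+t\theta_F:z\in F,\ t>0\}$ has Gaussian measure $\bP(z_F)\pi_F$. These sets are disjoint, since $z$ is the unique point of the polyhedron nearest to $z+t\theta_F$. Hence $\sum_F\bP(z_F)\pi_F\le1$.

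Now interpolate linearly between the two sets of endpoints. The absolute derivative of the probability is at most $C\sum_F|v_{j(F)}|\phi(z_F)\pi_F$. By \eqref{haz} with $\ell=2\log\{ej(F)\}$, this is at most
\[
C\|v\|_w\Big\{\sum_F\bP(z_F)\pi_F+\sum_jj^{-2}\Big\}\le C\|v\|_w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Work on $\mathcal E$ and condition on $\D_0$. Lemma \ref{lbias}(a) gives $\Gamma\in\G(C)$. We may assume $b_n\le1$. By (F1), the law of $\sqrt N(\hat B-B)-\delta$ is within $CD_n$ of $\gamma_\Gamma$ on hyperrectangles. By Lemmas \ref{lbias}(b) and \ref{lshift}, translation by $\delta$ adds at most $Cb_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{old} gives $L\le C\log n$ and $s\vee\sqrt p\le\sqrt{sp}\le Cn^{(1-c_1)/6}$. In particular, $b_n\le1$ for large $n$. Put $\xi_i^*=\Omega x_i(f_i-B^Tx_i)^T$, which has mean zero.

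By \eqref{bal}, each column error $v$ of either pilot satisfies $\|v\|_2\le K\sqrt p\|\Sigma v\|_\infty\le C\sqrt p\lambda$. So the entries of $\xi_i-\xi_i^*$ have conditional sub-exponential norm at most $C\sqrt p\lambda$. Apply Bernstein's inequality and \eqref{max} to each half. With probability at least $1-Ce^{-3L}$,
\[
\Big\|\sqrt n(\hat B^{\rm cf}-B)-n^{-1/2}\sum_{i=1}^n\xi_i^*\Big\|_{(1)}\le CL(\sqrt p+s)/\sqrt n .
\]
The proof of Lemma \ref{lbias}(a) also applies to $\xi_i^*$. By (F1) and Lemma \ref{lshift}, the error is at most $C\{D_n+L^{3/2}(\sqrt p+s)/\sqrt n\}\le Cn^{-1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

If $\Delta_n\to0$, apply Theorem \ref{t1} with $\varsigma=1$ and $r=\lceil n^{1/5}\rceil$. Take $\mathcal F=\sigma(\D_0)$, with $\tilde\Gamma=(n/N)\Gamma$ on $\mathcal E$ and $\tilde\Gamma=I$ elsewhere.

For necessity, suppose that the Gaussian subclass is approximable and that $\Delta_n\ge c$ along a subsequence. We work along it. Constants may now depend on this lower bound and on $\epsilon,a_1,K_1$. We hide a common shift in many coefficients, extending the one-coordinate mixtures of \cite{rszz,cg}. We then show that the extremes of $\tilde B$ would detect the shift.

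\medskip\noindent\emph{Step 1: the alternatives.}
Let $\alpha=\epsilon/(1+\epsilon)$, so that $n\le p^{1-\alpha}$. Put
\[
\nu=s_*\wedge\lfloor\sqrt n\rfloor,\qquad m=\Big\lfloor\frac{k\wedge n}\nu\Big\rfloor\wedge\lfloor n^{\alpha/8}\rfloor,\qquad a^2=\frac{\alpha\log p}{16n}.
\]
Since $\Delta_n\ge c$ and $L^5\le n$, we have $\nu\to\infty$. Moreover,
\begin{equation}\label{sep}
\nu L\sqrt{\log(em)/n}\ge c .
\end{equation}
This is immediate if $\nu=\lfloor\sqrt n\rfloor$. Otherwise it follows from $\log(em)\ge c\log\{e+(k\wedge n)/s\}$. Along a further subsequence, either $m\to\infty$ or $m$ is bounded. In the second case replace $m$ by $1$, which preserves \eqref{sep} with a smaller constant.

To each $j\le m$ assign $\nu-1$ pools of indices from $\{m+1,\dots,p\}$. The pools are disjoint and have a common size $Q\ge p/(2m\nu)$. Form a random set $\mathcal I$ by drawing one index uniformly and independently from each pool.

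Under $P_0$, let $(x,y)\sim N(0,I_{p+1})$. Under $P_{\mathcal I}$, let it be centered Gaussian with unit variances and
\[
\Cov(x_l,x_j)=\Cov(x_l,y)=a
\]
whenever $l\in\mathcal I$ comes from a pool of $j$. All other covariances are zero. Listing $(x_1,\dots,x_m,y)$ first, the covariance matrix is
\[
I+E_{\mathcal I},\qquad E_{\mathcal I}=\begin{pmatrix}0&A_{\mathcal I}\\A_{\mathcal I}^T&0\end{pmatrix},\qquad\|A_{\mathcal I}\|_F^2\le2a^2m\nu\to0 .
\]
So these laws exist and satisfy Assumptions \ref{a1}--\ref{a2} for large $n$. After a permutation, $\Sigma$ is block diagonal with blocks of size at most $\nu\le s$, and so is $\Omega$.

Gaussianity gives $B_{\cdot h}=\Omega\Cov(x,y)\E\{y1(y\in\mathcal P_h)\}$. Thus $B$ has at most $m\nu\le k$ nonzero rows. Solving within one block gives, for every $j\le m$ and every $\mathcal I$,
\[
\sqrt nB_{j1}=\omega:=\sqrt n\,\phi(a_1)\frac{(\nu-1)a^2}{1-(\nu-1)a^2}.
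\]
By \eqref{sep}, $\omega\sqrt{\log(em)}\ge c$. Under $P_0$, $B=0$.

\medskip\noindent\emph{Step 2: the shift cannot be detected.}
For one observation, a Gaussian integral gives
\[
\int\frac{dP_{\mathcal I}\,dP_{\mathcal I'}}{dP_0}=\det(I-E_{\mathcal I}E_{\mathcal I'})^{-1/2}=\det(I-A_{\mathcal I}A_{\mathcal I'}^T)^{-1}.
\]
The matrices $A_{\mathcal I}$ and $A_{\mathcal I'}$ agree on the columns where both are nonzero. Hence $A_{\mathcal I}A_{\mathcal I'}^T$ is positive semidefinite, with trace $2a^2|\mathcal I\cap\mathcal I'|\le1/2$. The integral is therefore at most $\exp(4a^2|\mathcal I\cap\mathcal I'|)$.

For independent draws, $|\mathcal I\cap\mathcal I'|$ is binomial with $m(\nu-1)$ trials and success probability $1/Q$. If $\bar P$ is the mixture of the laws $P_{\mathcal I}^{\otimes n}$, then
\[
1+\chi^2(\bar P,P_0^{\otimes n})\le(1+p^{\alpha/4}/Q)^{m\nu}\le\exp(2m^2\nu^2p^{\alpha/4-1})\le\exp(2p^{-\alpha/2})\to1 .
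\]
So the total variation distance tends to zero. We obtain a contradiction from the observable event
\[
\mathcal R=\Big\{\max_{j\le m}\tilde B_{j1}+\min_{j\le m}\tilde B_{j1}>0\Big\}.
\]
If $m=1$, then $\omega\ge c$. Approximability gives $P_0(\mathcal R)\to1/2$ and $\liminf\min_{\mathcal I}P_{\mathcal I}(\mathcal R)>1/2$, which is impossible. Assume from now on that $m\to\infty$.

\medskip\noindent\emph{Step 3: Gaussian extremes.}
Let $Z\in\R^m$ be centered Gaussian with covariance in $\G(K_1)$, standard deviations $\sigma_j$ and correlations $\varrho_{jl}$. Put $\Lambda(t)=\sum_j\bP(t/\sigma_j)$ and $t_u=\Lambda^{-1}(u)$. We claim that, for fixed $u,v>0$ and uniformly in the covariance,
\begin{equation}\label{pois}
\PP(-t_v\le Z_j\le t_u\text{ for all }j)\to e^{-u-v}.
\end{equation}
Both $t_u$ and $t_v$ are of order $\sqrt{\log m}$. All marginal tails therefore vanish uniformly, which proves the claim for independent coordinates.

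For the general case we use normal comparison \cite{llr}. Let $w_j=\exp\{-(t_u\wedge t_v)^2/(2\sigma_j^2)\}$. With constants also depending on $u$ and $v$,
\[
m^{-C}\le w_j\le m^{-c},\qquad\sum_jw_j\le C\sqrt{\log m}.
\]
Also $\sum_l\varrho_{jl}^2\le C$, and $|\varrho_{jl}|\le\varrho_0<1$ for $j\ne l$. The derivative of a rectangle probability in one correlation is bounded by the sum of the bivariate densities at the four corresponding corners. Interpolating to independence therefore changes the probability by at most
\[
C\sum_{j<l}|\varrho_{jl}|(w_jw_l)^{1/(1+|\varrho_{jl}|)}.
\]
Pairs with $|\varrho_{jl}|\le\log^{-2}m$ contribute at most $C(\sum_jw_j)^2/\log^2m\to0$. Each index belongs to at most $C\log^4m$ other pairs. These contribute at most $C\log^4m\sum_jw_j^{2/(1+\varrho_0)}\to0$. This proves \eqref{pois}.

\medskip\noindent\emph{Step 4: the contradiction.}
Take any sequence of laws from Step 1. Define $\Lambda$ from the submatrix of $\tilde\Gamma$ for the coordinates $(j,1)$, $j\le m$, and set
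\[
X^\pm=\max_{j\le m}\{\pm\sqrt n(\tilde B_{j1}-B_{j1})\}.
\]
The event $\{\Lambda(X^+)\ge u,\ \Lambda(X^-)\ge v\}$ corresponds to an $\mathcal F$-measurable hyperrectangle. By approximability and \eqref{pois}, $(\Lambda(X^+),\Lambda(X^-))$ converges in law to two independent standard exponential variables. Under $P_0$ we have $\mathcal R=\{\Lambda(X^+)<\Lambda(X^-)\}$, so $P_0(\mathcal R)\to1/2$.

Under $P_{\mathcal I}$ we have $\mathcal R=\{\Lambda(X^++2\omega)<\Lambda(X^-)\}$. The sequence $\Lambda(X^+)$ is tight, while
\[
\Lambda\big(\sqrt{(\log m)/K_1}\big)\ge m\bP(\sqrt{\log m})\to\infty .
\]
Hence $X^+\ge\sqrt{(\log m)/K_1}$ with probability tending to one. Recall that $\bP(z+h)\le e^{-zh}\bP(z)$ for $z,h\ge0$. On the preceding event,
\[
\Lambda(X^++2\omega)\le e^{-2\omega X^+/K_1}\Lambda(X^+)\le\theta\Lambda(X^+)
\]
for a constant $\theta<1$. The sequence of laws was arbitrary, so
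\[
\liminf\min_{\mathcal I}P_{\mathcal I}(\mathcal R)\ge1/(1+\theta)>1/2 .
\]
This contradicts Step 2. \qed

\subsection{Proofs for Section \ref{s3}}

Put $\chi_n=L^{3/2}/\sqrt n$. Theorem \ref{t3} and Lemma \ref{lcount} are trivial unless $b_n+\chi_n\le c$, so assume this in their proofs. Work on $\mathcal E$, and let $\PP_*$ and $\E_*$ denote conditioning on $\D_0$ and $\D_1$.

Fix $\mathcal J\subseteq\mathcal S_0$. Discard the indices with $\hat B^1_{j\cdot}=0$, since these have $M_j=0$. For the others, let $u_j=\hat B^1_{j\cdot}/\|\hat B^1_{j\cdot}\|_2$. Let $\sigma_j^2$ be the conditional variance of $\langle u_j,(\xi_i)_{j\cdot}\rangle$ for $i\in\D_2$, and let $U_j$ be the centered and standardized sum of these variables. Then
\[
M_j=a_j(U_j+d_j),\qquad a_j=\sigma_j\|\hat B^1_{j\cdot}\|_2/\sqrt N,\qquad d_j=\langle u_j,\delta_{j\cdot}\rangle/\sigma_j .
\]
By Lemma \ref{lbias}, $c\le\sigma_j\le C$ and the correlation matrix $\varrho$ of $(U_j)$ belongs to $\G(C)$. Since $|d_j|\le C\max_h|\delta_{jh}|$, we also have $\|d\|_w\le Cb_n$. Define
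\[
\Lambda(t)=\sum_j\bP(t/a_j),\qquad\mu^\pm(t)=\sum_j\bP(t/a_j\mp d_j).
\]
Apply \eqref{tail} with $\ell=2\log(ei)$ to the index whose $|d_j|$ has rank $i$. Summation gives
\begin{equation}\label{c1}
\sum_j|\bP(t/a_j\mp d_j)-\bP(t/a_j)|\le Cb_n\{1+\Lambda(t)\}.
\end{equation}
Choose $h=CL/\sqrt n$ so that the remainder in (F2) is at most $e^{-3L}$. Then (F2) and \eqref{tail}, with $\ell=3L$, give
\begin{equation}\label{c2}
\sum_j|\PP_*(\pm M_j\ge t)-\bP(t/a_j\mp d_j)|\le C\chi_n\mu^\pm(t)+Ce^{-2L}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t3}]
By \eqref{c1} and \eqref{c2},
\[
\sum_j|\PP_*(\pm M_j\ge t)-\bP(t/a_j)|\le C(b_n+\chi_n)\{1+\Lambda(t)\}.
\]
For small $c$ this also implies $1+\Lambda(t)\le2\{1+\sum_j\PP_*(M_j\ge t)\}$. Compare the two signs and take expectations. The complement of $\mathcal E$ contributes at most $Cpe^{-3L}\le C\chi_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lcount}]
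We use a second moment bound on a grid of thresholds, as in \cite{liu,dgsz}. Take $\mathcal J=\mathcal S_0$, count only the retained indices, and let $Z\sim\gamma_\varrho$. For square-integrable functions $\psi_j$ with normalized Hermite coefficients $c_{jm}$,
\[
\Var\sum_j\psi_j(Z_j)=\sum_{m\ge1}\sum_{j,l}c_{jm}c_{lm}\varrho_{jl}^m\le\|\varrho\|\sum_j\Var\psi_j(Z_j).
\]
The inequality holds because entrywise multiplication by a correlation matrix does not increase the operator norm.

Fix $t\ge0$ and write $\mu=\mu^+(t)$. Let $Y=\sum_j1(Z_j\ge t/a_j-d_j-h)$. The last display gives $\Var Y\le C\E Y$, and \eqref{tail} gives $\E Y\le(1+C\chi_n)\mu+1$. Applying (F2) to every index and every pair of indices yields $\E_*V^+(t)^2\le\E Y^2+p^2e^{-3L}$. By \eqref{c2}, $\E_*V^+(t)\ge(1-C\chi_n)\mu-1$. The same reasoning applies to the other sign, so
\begin{equation}\label{c3}
\E_*\{V^\pm(t)-\mu^\pm(t)\}^2\le C\{\chi_n\mu^\pm(t)^2+\mu^\pm(t)+1\}.
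\end{equation}
Centering at $\mu^\pm$ keeps $b_n$ out of this bound, so the bias will not be multiplied by the size of the grid.

If $\Lambda(0)\le J$, at most $2J$ indices were retained and there is nothing to prove. Otherwise put $\theta=\varepsilon/5$, and choose $t_0>\dots>t_I=0$ with
\[
\Lambda(t_i)=J(1+\theta)^i\wedge\Lambda(0).
\]
Then $I\le CL/\theta$ and $\sum_i1/\Lambda(t_i)\le C/(\theta J)$. We may assume $b_n\le c\theta$, as the lemma is otherwise trivial. Then \eqref{c1} gives $|\mu^\pm(t_i)-\Lambda(t_i)|\le\theta\Lambda(t_i)/2$. By \eqref{c3} and Chebyshev's inequality,
\[
|V^\pm(t_i)-\Lambda(t_i)|\le\theta\Lambda(t_i)\qquad\text{for all }i\text{ and both signs},
\]
except with conditional probability $C\theta^{-3}(L\chi_n+1/J)$.

On this event, $V^+(t)\le2J$ for $t\ge t_0$. For $t_{i+1}\le t\le t_i$, monotonicity gives
\[
V^+(t)\le(1+\theta)^2\Lambda(t_i)\le\frac{(1+\theta)^2}{1-\theta}V^-(t)\le(1+\varepsilon)V^-(t).
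\]
Since $L\chi_n\le e_n$ and $\PP(\mathcal E^c)\le Ce_n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
If $R\ge1$, the definition of $\tau$ gives $\kappa+V^-(\tau)\le qR$.

(a) We may assume $qR_0\ge2$. Apply Lemma \ref{lcount} with $J=qR_0/2$. On its event, $R\ge R_0$ implies $V^+(\tau)\le(1+\varepsilon)qR$.

(b) If $\kappa\to\infty$, take $R_0=\kappa/q$ in (a), and note that $\FDP>0$ implies $R\ge R_0$. If $R\to\infty$ in probability, let $n\to\infty$ and then $R_0\to\infty$. In both cases $\PP\{\FDP>(1+\varepsilon)q\}\to0$ for every $\varepsilon$. The FDR statement follows because $\FDP\le1$.

(c) By \eqref{max} and Bernstein's inequality, with the stated probability every row of $\hat B^1-B$ and $\hat B^2-B$ has norm at most $\beta=C\sqrt{L/n}$. The identity
\[
\langle b+u,b+v\rangle=\|b+(u+v)/2\|_2^2-\|u-v\|_2^2/4
\]
shows that $M_j\ge-\beta^2$ for all $j$, and that $M_j\ge3\beta^2$ if $\|B_{j\cdot}\|_2\ge3\beta$. Take $C_2=3C$. If $\mathcal S_*$ is nonempty, then $t=\min_{j\in\mathcal S_*}M_j$ satisfies the inequality in Algorithm \ref{alg2}. Hence $\tau\le t$.
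\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aiw} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.
\bibitem{bc} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem{bl} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.
\bibitem{bfz} Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.
\bibitem{bvdg} B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Stat.} 9.
\bibitem{cg} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
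\bibitem{cll} Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.
\bibitem{ct} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\bibitem{cbl} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\bibitem{cckk} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.
\bibitem{cckk26} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
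\bibitem{dlxl} Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{dz} Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48.
\bibitem{dgsz} Du, L., Guo, X., Sun, W. and Zou, C. (2023). False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{fklz} Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
\bibitem{glzz} Guo, X., Li, R., Zhang, Z. and Zou, C. (2025). Model-free statistical inference on high-dimensional data. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem{hgz} Han, Y., Guo, X. and Zou, C. (2022). Model-free controlled variable selection via data splitting. arXiv:2210.12382.
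\bibitem{hkrr} H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{Proc. ICML}.
\bibitem{jm} Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.
\bibitem{llr} Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\bibitem{li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\bibitem{lt} Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.
\bibitem{liu} Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Ann. Statist.} 41.
\bibitem{na} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807. Springer.
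\bibitem{rszz} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.
\bibitem{sb} Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statist. Sci.} 38.
\bibitem{sx} Sun, J. and Xia, Y. (2026). STAIR: multiple testing via screening, transferring, and aggregating inverse regression estimators. arXiv:2612.24739.
\bibitem{yrl} Ye, S., Rakshe, S. and Liang, Y. (2024). High-dimensional statistical inference and variable selection using sufficient dimension association. arXiv:2410.19031.
\bibitem{za} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74.
\bibitem{zz} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
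\bibitem{zc} Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. \emph{J. Amer. Statist. Assoc.} 112.
\bibitem{zx} Zhao, Z. and Xing, X. (2022). On the testing of multiple hypothesis in sliced inverse regression. arXiv:2210.05873.
\end{thebibliography}
\end{document}
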